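# Isolated Minima Inside Deep Networks: Depth Does Not Replace Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Why the loss landscapes of overparameterized networks are benign is a basic question of deep learning theory. The known guarantees against spurious valleys and disconnected minima need a layer with about as many neurons as there are samples. We show that depth cannot take the place of this width. For ReLU and leaky ReLU networks of width $w$, we construct one dataset of $w+O(\log w)$ samples whose loss has a spurious valley at every depth. The bottom of the valley is a single orbit of the rescaling symmetry, and we prove that such an orbit needs more than $w+\log_2 w-1$ samples. Depth does not make barriers vanish either: on a fixed autoencoding task, two global minima of a ReLU network are separated, even modulo permutations, by a barrier bounded below uniformly over all even depths.

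## 1. Introduction

Independently trained neural networks can usually be joined by paths of low loss (Draxler et al., 2018; Garipov et al., 2018). The common explanation is overparameterization: when parameters far outnumber samples, there should be room to go around any obstacle. Parameters can be added through width or through depth, and either suffices to memorize a dataset (Yun et al., 2019). It is natural to ask whether either suffices to connect the landscape.

For width the answer is known. With $N$ samples, a suitably placed layer of $N$ neurons removes spurious valleys (Venturi et al., 2019; Nguyen, 2019; see also Li et al., 2022). A first layer of $N+1$ neurons connects all sublevel sets of a pyramidal leaky ReLU network (Nguyen, 2021). Results for narrower deep networks concern solutions with special properties (Kuditipudi et al., 2019; Nguyen et al., 2021).

The matching counterexamples that we know of have one hidden layer. The closest is that of Sharifnassab et al. (2020), who construct bad minima of shallow ReLU networks with $w+2d-2$ samples in input dimension $d$. Spurious local minima exist at all depths (He et al., 2020), but they also occur in wide networks that have no spurious valleys. To our knowledge, it has remained open whether sufficient depth makes the landscape of a narrow network connected.

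We answer this question in the negative. The difficulty is that a fixed number of samples must constrain an unbounded number of weights. ReLU networks can have sharp minima where samples lie on activation boundaries (Laurent & von Brecht, 2018). We arrange for the same samples to lie on such boundaries in layer after layer. A displacement of any boundary then bends a configuration of samples that was affine. All these bends have the same sign, so they cannot cancel between layers.

Our contributions are the following.

- One dataset of $w+O(\log w)$ samples has a spurious valley at every depth (Theorem 3.4). The worst-case width needed to exclude spurious valleys is therefore $N-O(\log N)$, whatever the depth.
- The logarithmic excess is necessary for minima that are isolated modulo rescaling (Theorem 4.2).
- One dataset of at most $10w^2$ samples has global minima separated by a barrier that does not shrink with depth (Theorem 5.2).

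## 2. Rescaling symmetry and isolated orbits

### 2.1 Feedforward networks

Let $\sigma(t)=\max(t,\epsilon t)$ with $0\le\epsilon<1$. Put $\kappa=1-\epsilon$ and $t_\pm=\max(\pm t,0)$, so that $\sigma(t)=t+\kappa t_-$. A network of width $w$ and depth $L$ maps $x_0=x\in\mathbb R^w$ to
$$
v_\ell=W_\ell x_{\ell-1}+b_\ell,\qquad x_\ell=\sigma(v_\ell)\in\mathbb R^w\quad(1\le \ell\le L),\qquad f_\theta(x)=W_{L+1}x_L+b_{L+1}.
$$
The output is scalar except in Sec. 5. For a set $X$ of $N$ distinct inputs with labels $y$, the loss is $\mathcal L(\theta)=\sum_{x\in X}|f_\theta(x)-y(x)|^2$. A *spurious valley* is a connected component of some set $\{\mathcal L<t\}$ on which the infimum of $\mathcal L$ exceeds the global infimum.

We will use a standard interpolation fact. Let $t(x)$ be a linear function with distinct values $t_1<\dots<t_N$ on $X$. The constant and the ridge functions $\sigma(t(x)-t_i)$, $i<N$, form a basis of $\mathbb R^X$. With large biases, two neurons per layer can carry $t(x)$ and a running sum, while the others compute ridge functions. Hence, if $(w-2)L\ge N$, any scalar labels can be fitted exactly with $\operatorname{rank}W_1\le1$.

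### 2.2 Barriers from a gauge fixing

For positive diagonal matrices $D_1,\dots,D_L$, with $D_0=D_{L+1}=I$, the rescaling
$$
W_\ell\mapsto D_\ell W_\ell D_{\ell-1}^{-1},\qquad b_\ell\mapsto D_\ell b_\ell
$$
preserves $f_\theta$ (Neyshabur et al., 2015).

For $\beta>0$, we call $\theta^*$ *$\beta$-isolated* if it lies in an open set $\mathcal U$ with two properties. The minimizers of $\mathcal L$ in $\mathcal U$ are exactly the rescalings of $\theta^*$, and $\mathcal L\ge\mathcal L(\theta^*)+\beta$ on $\partial\mathcal U$. Any path from $\theta^*$ to a point outside its orbit with no larger loss must then climb by at least $\beta$. We say *isolated* when this holds for some $\beta$.

A *gauge fixing* is a continuous choice $\theta\mapsto\hat\theta$ of one point in each orbit of an open invariant set. Its image is the *slice*.

**Lemma 2.1.** *Let $\mathcal B$ be a compact neighborhood of $\theta^*$ in a slice. Suppose that throughout $\mathcal B$ every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight. If $\theta^*$ is the unique minimizer of $\mathcal L$ on $\mathcal B$, then it is $\beta$-isolated with $\beta=\min_{\partial\mathcal B}\mathcal L-\mathcal L(\theta^*)$, where the boundary is taken in the slice.*

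*Proof.* The union $\mathcal U$ of the orbits through the interior of $\mathcal B$ is open. It suffices to show that the union of the orbits through $\mathcal B$ is closed, since $\partial\mathcal U$ then consists of rescalings of points of $\partial\mathcal B$.

Take a convergent sequence in this union, and pass to a subsequence along which $\hat\theta$ converges. Each nonzero limiting weight $\hat W_{\ell,jk}$ gives a bound $D_{\ell,j}\le CD_{\ell-1,k}$ along the sequence. Induction from the input bounds all scale factors above. Induction from the output bounds them away from zero. The limit is therefore a rescaling of a point of $\mathcal B$. ∎

## 3. Spurious valleys at every depth

Constants $c,C>0$ may depend on $w$, $\epsilon$ and the dataset, but never on $L$. For an affine function $h$ we write $\|h\|^2=|\nabla h|^2+h(0)^2$.

### 3.1 Layers as projections

Suppose that $W_1,\dots,W_L$ are invertible. Deleting the activations gives affine maps
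$$
A_0=\mathrm{id},\qquad A_\ell(z)=W_\ell A_{\ell-1}(z)+b_\ell,\qquad g(z)=W_{L+1}A_L(z)+b_{L+1}.
$$
We use $(A_1,\dots,A_L,g)$ as coordinates on the parameters, and $z_\ell=A_\ell^{-1}(x_\ell)$ as hidden states. This is the layerwise affine gauge transformation of linear networks described by Hashimoto et al. (2024), chosen so as to remove the linear dynamics.

Let $h_{\ell j}$ be the components of $A_\ell$, and let $d_{\ell j}$ be the columns of the inverse of its linear part. Then
$$
v_{\ell j}=h_{\ell j}(z_{\ell-1}),\qquad z_\ell=z_{\ell-1}+\kappa\sum_j(v_{\ell j})_-\,d_{\ell j},\qquad f_\theta=g(z_L).\tag{1}
$$
For ReLU, each layer is thus an oblique projection onto a cone. A rescaling sends $A_\ell$ to $D_\ell A_\ell$ and leaves $g$ unchanged. On the open set where all $A_\ell(\mathbf 1)>0$, we fix the gauge by $A_\ell(\mathbf 1)=\mathbf 1$.

### 3.2 The reference network and the inputs

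We need two matrices. Let $M_{10}=(\mathbf 1\mathbf 1^T-I-2P)/3$, where $P$ is the adjacency matrix of the Petersen graph. Let $M_{13}=(a_{i+j}/3)_{i,j\in\mathbb Z_{13}}$, where
$$
a=(0,0,1,0,1,1,1,-1,-1,0,1,-1,1).
$$
Both are symmetric and orthogonal, because $P^2=2I-P+\mathbf 1\mathbf 1^T$ and all nontrivial cyclic autocorrelations of $a$ vanish. Each row has six entries $1/3$, three entries $-1/3$, and zeros otherwise.

Every $w\ge108$ is a sum of 10s and 13s. Let $M$ be a corresponding block diagonal matrix, so that $M^2=I$ and $M\mathbf 1=\mathbf 1$. The *reference network* has $W_\ell=M$ and $b_\ell=0$ for $\ell\le L$, and readout $g^*(z)=\langle\mathbf 1,z\rangle$. We mark its quantities with a star. Thus
$$
h^*_{\ell j}=\langle n_{\ell j},\cdot\rangle,\qquad d^*_{\ell j}=n_{\ell j},\qquad n_{\ell j}=M^\ell e_j.
$$
The $2w$ unit vectors $e_j,Me_j$ are the *normals*. Each satisfies $\langle n,\mathbf 1\rangle=1$. Every reference layer fixes each point of the cone
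$$
K=\{z:\langle n,z\rangle\ge0\text{ for all normals }n\}.
$$

**Probes.** Two normals form an *obtuse pair* $\pi=\{n,n'\}$ if $\langle n,n'\rangle=-1/3$. They lie in the same block $B$ and act in layers of opposite parity. A *probe* for $\pi$ is a vector in $\mathbb R^B\cap\pi^\perp$ whose inner product with every other normal of $B$ is at least $1/4$.

The vector $\mathbf 1_B-\frac32(n+n')$ lies in $\pi^\perp$ and has those inner products at least $1/2$. So the probes for $\pi$ span $\mathbb R^B\cap\pi^\perp$. Each normal $n$ belongs to three obtuse pairs, and $n$ together with two of its partners is linearly independent.

A block has at most 39 obtuse pairs, and each needs at most 11 probes for a basis. Allowing repetitions, we can therefore list pairs and probes $(\pi_{B,k},r_{B,k})$, $1\le k\le429$, such that for each normal $n$ of $B$,
$$
\operatorname{span}\{r_{B,k}:n\in\pi_{B,k}\}=\mathbb R^B\cap n^\perp.\tag{2}
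$$
Put $r_k=\sum_Br_{B,k}$.

**Sensors.** Let $\mathcal H$ consist of the set of all blocks, together with the sets obtained by prescribing one binary digit of the block index. Then $|\mathcal H|=O(\log w)$. For $B\ne B'$, some $H\in\mathcal H$ contains $B$ but not $B'$.

For $s=(k,H,t)$ with $H\in\mathcal H$ and $t\in\{1,2\}$, define
$$
p_s=t\,r_k+\sum_{B\notin H}\mathbf 1_B,\qquad \Pi_s=\bigcup_{B\in H}\pi_{B,k},\qquad u_s=-\eta\sum_{n\in\Pi_s}n.
$$
Here $\eta>0$ is small and independent of $L$. In particular, we require $|u_s|\le1/16$. We have $\langle n,p_s\rangle=0$ for $n\in\Pi_s$, and $\langle n,p_s\rangle\ge1/4$ for all other normals. The triple $(p_s,\,p_s+u_s,\,p_s+2u_s)$ is a *sensor*, and its last two points are its *outer points*.

**Inputs.** Let $S\subset K$ consist of the origin, the $w$ points $\mathbf 1_B+e_i$ with $i\in B$, and all the $p_s$. Its centroid $\bar x$ lies in the interior of $K$. The input set $X$ consists of $S$, $\bar x$ and all outer points. It has $w+O(\log w)$ elements, and we may add any further points of $K$.

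On $\mathbb R^X$ we define the linear functional
$$
R(f)=\sum_{x\in S}\big(f(x)-f(\bar x)\big)+\sum_s\big(f(p_s)-2f(p_s+u_s)+f(p_s+2u_s)\big).\tag{3}
$$
The first sum will detect hyperplanes that move into $K$. The second will detect hyperplanes that move away from it.

### 3.3 One functional controls all layers

We first show that these two kinds of motion account for all perturbations of a neuron.

**Lemma 3.1.** *For every normal $n$ and every affine $h$ with $h(\mathbf 1)=1$,*
$$
\|h-\langle n,\cdot\rangle\|\le C\Big(\sum_{x\in S}h(x)_-+\sum_{s:\,n\in\Pi_s}h(p_s)_+\Big).
$$

*Proof.* Put $\phi=h-\langle n,\cdot\rangle$, so that $\phi(\mathbf 1)=0$. The bracket is at least
$$
\sum_{x\in S\cap n^\perp}\phi(x)_-+\sum_{s:\,n\in\Pi_s}\phi(p_s)_+ .
$$
This expression is continuous and positively homogeneous in $\phi$. By compactness, it suffices to show that it vanishes only at $\phi=0$.

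Suppose that it vanishes. Then $\phi\ge0$ on $S\cap n^\perp$, and $\phi(p_s)=0$ whenever $n\in\Pi_s$. Let $B$ be the block of $n$, and take any $k$ with $n\in\pi_{B,k}$. Choosing for $H$ the set of all blocks gives $\phi(r_k)=\phi(2r_k)=0$, so $\phi$ is linear.

It follows that $\sum_{B'\notin H}\phi(\mathbf 1_{B'})=0$ whenever $B\in H\in\mathcal H$. For $B'\ne B$, the points $\mathbf 1_{B'}+e_i$ lie in $S\cap n^\perp$, form a basis of $\mathbb R^{B'}$, and sum to a positive multiple of $\mathbf 1_{B'}$. Hence $\phi$ vanishes on every block other than $B$. By (2), it vanishes on all of $n^\perp$. Since $\phi(\mathbf 1)=0$, we get $\phi=0$. ∎

Next we follow a sensor $s$ through the layers. Define
$$
J_\ell=I-\kappa\sum_{j:\,n_{\ell j}\in\Pi_s}d_{\ell j}\nabla h_{\ell j}^T,
$$
and let $\lambda\in(0,1)$ be the positive root of $\lambda^2=\kappa\lambda/3+\epsilon$.

**Lemma 3.2.** *The reference network has the following properties.*

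*(a) For $i=1,2$, we have $z^*_\ell(p_s+iu_s)=p_s+iJ_\ell^*\cdots J_1^*u_s$. At these outer points, $v^*_{\ell j}<0$ if $n_{\ell j}\in\Pi_s$, and $v^*_{\ell j}>0$ otherwise. Moreover, $|J_\ell^*\cdots J_1^*u_s|\le C\eta\lambda^\ell$, with $C$ independent of $\eta$.*

*(b) If $\|g-g^*\|\le1/2$ and $n_{\ell j}\in\Pi_s$, then $\langle\nabla g,J_L^*\cdots J_{\ell+1}^*n_{\ell j}\rangle\ge\lambda^{L-\ell}/2$.*

*Proof.* Record a vector by its inner products with an obtuse pair in $\Pi_s$, listing first the normal that acts next. Each factor $J^*$ multiplies this record by
$$
\Gamma=\begin{pmatrix}\kappa/3&1\\ \epsilon&0\end{pmatrix}.
$$
This nonnegative matrix has eigenvalue $\lambda$, with right eigenvector $(1,\epsilon/\lambda)\le(1,1)$ and positive left eigenvector $(\lambda,1)$. Thus $\Gamma^k(1,1)^T$ has first entry at least $\lambda^k$, and both entries at most $C\lambda^k$.

For (a), the record of $u_s$ is $-\frac23\eta(1,1)$, and its iterates stay in the span of $\Pi_s$. This gives the negative signs and the decay. Since $\|J_\ell^*\|\le1$, all other preactivations are at least $1/4-2|u_s|>0$. The orbit formula follows from (1) by induction.

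For (b), the matrices $J_\ell^*$ are symmetric, so we may apply them to $\nabla g$ in reverse order. Its record is at least $\frac12(1,1)$. ∎

We measure the distance of the hidden layers from the reference, in the slice, by
$$
\Delta=\sum_{\ell,j}\|h_{\ell j}-h_{\ell j}^*\|.
$$

**Proposition 3.3.** *For each $L$ there is $\delta_L>0$ such that, if $\Delta\le\delta_L$ and $\|g-g^*\|\le1/2$, then*
$$
R(f_\theta)\ge c\lambda^L\Delta,\qquad \max_{x\in X}|z_L(x)-z_L^*(x)|\le C\Delta.\tag{4}
$$
*If $\Delta=0$, then $R(f_\theta)=0$.*

*Proof.* By continuity and Lemma 3.2, we can take $\delta_L$ so small that all nonzero reference preactivations keep their signs, and
$$
|z_\ell-z^*_\ell|\le1,\qquad |d_{\ell j}|,\,|\nabla h_{\ell j}|\le2,\qquad\langle\nabla g,d_{\ell j}\rangle\ge\tfrac14.
$$
We also require $\langle\nabla g,J_L\cdots J_{\ell+1}d_{\ell j}\rangle\ge\lambda^L/4$ for every sensor $s$ and every $n_{\ell j}\in\Pi_s$. Put
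$$
\mathcal I=\sum_{x\in S}\sum_{\ell,j}v_{\ell j}(x)_-,\qquad \mathcal O=\sum_s\ \sum_{\ell,j:\,n_{\ell j}\in\Pi_s}v_{\ell j}(p_s)_+ .
$$

The centroid has positive preactivations, so it does not move. By (1), the first sum in (3) equals
$$
\kappa\sum_{x\in S}\sum_{\ell,j}v_{\ell j}(x)_-\langle\nabla g,d_{\ell j}\rangle\ge\kappa\mathcal I/4.
$$

Let $\zeta_\ell$ be the second difference of $z_\ell$ on a sensor, so that $\zeta_0=0$. Only neurons with $n_{\ell j}\in\Pi_s$ move its three points. Write $v_-=-v+v_+$ in (1) for these neurons. The term $v_+$ vanishes at the outer points, and hence
$$
\zeta_\ell=J_\ell\zeta_{\ell-1}+\kappa\sum_{j:\,n_{\ell j}\in\Pi_s}v_{\ell j}(p_s)_+\,d_{\ell j}.
$$
The sensor contributes $\langle\nabla g,\zeta_L\rangle$ to (3). Summing over sensors gives
$$
R(f_\theta)\ge\tfrac\kappa4\big(\mathcal I+\lambda^L\mathcal O\big).\tag{5}
$$
The same identities give $R(f_\theta)=0$ when $\Delta=0$.

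For $x\in S$, Eq. (1) yields $|z_\ell(x)-x|\le2\mathcal I$, and so $|h_{\ell j}(x)-v_{\ell j}(x)|\le4\mathcal I$. Summing Lemma 3.1 over all neurons gives $\Delta\le C(L\mathcal I+\mathcal O)$. Since $L\lambda^L$ is bounded, (5) implies the first inequality in (4).

Finally, each reference layer $z\mapsto M^{-\ell}\sigma(M^\ell z)$ is 1-Lipschitz and fixes the origin. The states therefore lie in a ball that is independent of $L$. On this ball, layer $\ell$ differs from its reference by at most $C\sum_j\|h_{\ell j}-h^*_{\ell j}\|$. Summing over $\ell$ gives the second inequality. ∎

### 3.4 The valley

We can now state the first main result.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $0\le\epsilon<1$, $w\ge108$ and $N\ge w+C_0\log w$. Then there is a set $X\subset\mathbb R^w$ of $N$ points such that:*

*(i) For one choice of labels and every depth $L\ge1$, the loss has an isolated point that is not a global minimum. In particular it has a spurious valley. For each $L$, a spurious valley persists under all small perturbations of the inputs and labels.*

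*(ii) For every $L$ with $(w-2)L\ge N$, there are labels for which the zero-loss set is disconnected even modulo permutations of neurons. One of its components is a single rescaling orbit.*

*Proof.* Let $\mathcal B$ be the set $\{\Delta\le\delta_L,\ \|g-g^*\|\le1/2\}$ in the slice. On $\mathcal B$ the hidden weight matrices are invertible, and the readout weights are $\langle\nabla g,d_{Lj}\rangle\ge1/4$. So the weight condition of Lemma 2.1 holds.

(i) Write $R(f)=\langle\rho,f\rangle$, where $\rho\ne0$ by (4). By Lemma 3.2, the limit $y^\infty=\lim_{L}g^*\circ z_L^*$ exists on $X$, and $|g^*\circ z_L^*-y^\infty|\le C\eta\lambda^L$. Also $R(y^\infty)=0$. We take the labels $y=y^\infty-\tau\rho$, with $\tau$ large. Then
$$
\mathcal L(\theta)=|f_\theta-y^\infty|^2+2\tau R(f_\theta)+\tau^2|\rho|^2.\tag{6}
$$

Let $g_L$ minimize $|g\circ z_L^*-y^\infty|$ over affine $g$, and put $e=g_L\circ z_L^*-y^\infty$. Then $e$ is orthogonal to all affine functions of $z_L^*$. Both $e$ and $(g_L-g^*)\circ z_L^*$ have norm at most $C\eta\lambda^L$. The set $S$ is fixed by $z_L^*$, affinely spans $\mathbb R^w$, and does not depend on $\eta$. So a small fixed $\eta$ ensures $\|g_L-g^*\|\le1/4$ for all $L$.

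Let $\theta_L$ have the reference hidden layers and the readout $g_L$. For $\theta\in\mathcal B$, Eqs. (4) and (6) give
$$
\begin{aligned}
\mathcal L(\theta)-\mathcal L(\theta_L)&=|f_\theta-f_{\theta_L}|^2+2\langle e,\ g\circ z_L-g\circ z_L^*\rangle+2\tau R(f_\theta)\\
&\ge|f_\theta-f_{\theta_L}|^2+(2c\tau-C)\lambda^L\Delta .
\end{aligned}
$$
Choose $\tau>C/(2c)$, which does not depend on $L$. The right side vanishes only if $\Delta=0$ and $g=g_L$. Lemma 2.1 shows that $\theta_L$ is isolated.

Ridge functions span $\mathbb R^X$, so some $f=\pm\sigma(\langle a,\cdot\rangle+b)$ has $R(f)<0$. This $f$ can be realized on $X$ at every depth. For large $\tau$, again independent of $L$, Eq. (6) puts its loss below $\tau^2|\rho|^2\le\mathcal L(\theta_L)$. Thus $\theta_L$ is not a global minimum.

A small change of the data changes the loss uniformly little on the compact set $\mathcal B$ and at this competitor. The valley therefore persists.

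(ii) Take the labels $g^*\circ z_L^*$. Zero loss in $\mathcal B$ forces $R(f_\theta)=0$, hence $\Delta=0$ and $g=g^*$. So the reference network is isolated. Sec. 2.1 supplies another zero-loss network with $\operatorname{rank}W_1\le1$. No permutation of it lies in the orbit of the reference. ∎

## 4. Width thresholds

We now compare Theorem 3.4 with what holds for slightly fewer samples. The first statement is the argument of Venturi et al. (2019), applied layer by layer.

**Proposition 4.1.** *If $N\le w+1$, there is no spurious valley at any depth.*

*Proof.* Suppose that the constant and the neurons of the first layer do not span $\mathbb R^X$. Then one neuron is an affine combination of the others on $X$. Transfer its outgoing weights continuously to the others and to the biases, keeping the next preactivations fixed. Then move the freed neuron to a ridge function outside the span.

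Repeat until the layer spans $\mathbb R^X$. It then separates the samples, so the next layer can be treated in the same way. At the end, move the readout linearly to an exact fit. The loss never increases along this path. ∎

For isolated minima, the logarithm in Theorem 3.4 cannot be removed.

**Theorem 4.2.** *If the loss has an isolated point, at any depth and for any data, then $N>w+\log_2w-1$.*

*Proof.* At an isolated point, every small change that preserves the outputs on $X$ is a rescaling.

No neuron has all its incoming parameters zero, since we could otherwise raise its bias and compensate in the next layer. It follows that a rescaling which fixes the first $L-1$ layers has $D_1=\dots=D_{L-1}=I$. No readout weight $a_j$ is zero, since that neuron could otherwise be moved freely.

Let $N_j$ be the number of samples with $v_{Lj}\ne0$. The changes of the incoming parameters of neuron $j$ that preserve its zeros form a space of dimension at least $w+1-N+N_j$. For small changes of this kind, together with a change of the output bias, the outputs change linearly. No nonzero such change is a rescaling, because the $a_j$ stay fixed. The linear map is therefore injective, so $1+\sum_j(w+1-N+N_j)\le N$. This gives
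$$
\sum_jN_j<(w+1)(N-w).\tag{7}
$$

Next, any two neurons $j\ne k$ of layer $L$ have strictly opposite signs on some sample. Otherwise $\sigma(v_{Lj}+tv_{Lk})=\sigma(v_{Lj})+t\sigma(v_{Lk})$ on $X$ for $t\ge0$. We could then add $t$ times the incoming parameters of $k$ to those of $j$, and replace $a_k$ by $a_k-ta_j$. This preserves the outputs and is not a rescaling.

We finish with a classical counting argument (Tuza, 1987). Draw a uniform sign vector in $\{\pm1\}^X$. It agrees with the signs of $v_{Lj}$ on the support of $v_{Lj}$ with probability $2^{-N_j}$. These $w$ events are disjoint, so $\sum_j2^{-N_j}\le1$. Convexity gives $\sum_jN_j\ge w\log_2w$. With (7), we obtain $N-w>\frac{w}{w+1}\log_2w>\log_2w-1$. ∎

## 5. Barriers that do not shrink with depth

The estimate (4) weakens as the depth grows. One might therefore hope that deep networks are at least approximately connected. In this section we rule this out for ReLU ($\epsilon=0$) with outputs in $\mathbb R^w$.

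### 5.1 A layer that amplifies bending

Let $w=2m+2$. The first $2m$ neurons will carry a signal through the identity $z=\sigma(z)-\sigma(-z)$, as in Balduzzi et al. (2017). The last two, which we call *amplifiers*, will read all neurons with large positive weights. A sensor is again an ordered, equally spaced, collinear triple.

**Lemma 5.1.** *Let $m\ge3$. There are an affine map $A^*(x)=W^*x+b^*$ and a set $X\subset[0,\infty)^w$ of at most $10w^2$ points on which $T=\sigma\circ A^*$ is an involution. The set $X$ carries a $T$-invariant family of sensors, and the following hold.*

*(a) Each component $A_j^*$ vanishes at $w$ affinely independent points of $X$, called its pins.*

*(b) Each $A_j^*$ has the same strict sign at the two outer points of a sensor. For at least one amplifier, this sign is positive.*

*(c) If $p\in X$ and $A_j^*(p)=0$, then $p$ is the first point of two sensors on which $A_j^*$ has opposite signs.*

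*(d) No row or column of $W^*$ vanishes. There are $0<\mu\le1/5$ and $\Lambda\ge8w/\mu$ such that every matrix within entrywise distance 1 of $W^*$ has the following form. Its first $2m$ rows have entries of modulus at most 2. Its last two rows have entries in $[\Lambda\mu/2,\,2\Lambda\mu]$ in the first $2m$ columns, and entries at least $\Lambda/2$ in the last two.*

The construction is given in Appendix A.

### 5.2 The barrier

We train the network to reproduce its input on $X$. The *identity network*, with all $W_\ell=I$ and $b_\ell=0$, has zero loss. For even $L$, so does the network $\theta^*$ with $L$ copies of $T$ and the identity readout.

**Theorem 5.2.** *For every even $w\ge8$ there are $\beta>0$ and a set $X$ of at most $10w^2$ points, with labels $y(x)=x$, such that $\theta^*$ is $\beta$-isolated at every even depth. In particular, every path from $\theta^*$ to a permutation of the identity network reaches loss at least $\beta$.*

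*Proof.* We fix the gauge by requiring that the outputs of each hidden neuron have the same sum over $X$ as in $\theta^*$.

Let $\mathbf X_\ell\in(\mathbb R^w)^X$ list the features after layer $\ell$, with each sample indexed by its position in the reference network. For $\theta^*$, this list is the inclusion $\mathbf X^*:X\to\mathbb R^w$ at every layer. Put $U_\ell=\mathbf X_\ell-\mathbf X^*$, so that $U_0=0$.

Let $\Delta$ now denote the maximum of all $|U_\ell|$ and of the distances of all $(W_\ell,b_\ell)$, including the readout, from their reference values. We will find $\delta>0$, independent of $L$, such that
$$
\Delta\le\delta\quad\Longrightarrow\quad\Delta\le C\sqrt{\mathcal L}.\tag{8}
$$
Lemma 2.1, applied to $\mathcal B=\{\Delta\le\delta\}$, then gives the theorem with $\beta=(\delta/C)^2$. We take $\delta$ small enough that all nonzero reference preactivations keep their signs.

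*Step 1: early layers almost keep their zeros.* Let $k_\ell$ be the sum of $|v_{\ell j}(x)|$ over the pairs $(j,x)$ whose reference preactivation is zero. Fix a sensor, and let $\psi_\ell$ be the second difference of $v_\ell$ on it. Then $\psi_1=0$ and
$$
\psi_{\ell+1}=W_{\ell+1}(\Theta_\ell\psi_\ell+q_\ell).
$$
Here $\Theta_\ell$ is the diagonal activation mask of the outer points. The entry $q_{\ell j}\ge0$ is evaluated at the first point. It equals $(v_{\ell j})_-$ if $j$ is active at the outer points, and $(v_{\ell j})_+$ otherwise.

For $\ell=L$, we use $W^*$ in place of the readout to define $\psi_{L+1}$. The labels have zero second difference and the readout is close to the identity, so $|\psi_{L+1}|\le C\sqrt{\mathcal L}$.

Let $\alpha_\ell$ be the sum of the entries of $\psi_\ell$ at the active amplifiers. Let $\omega_\ell$ be the 1-norm of its first $2m$ entries. We claim that both amplifier entries are at least $\omega_\ell$. This is clear for $\ell=1$.

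If the claim holds at $\ell$, then $\alpha_\ell\ge\omega_\ell$ by (b). By (d), both amplifier entries of $\psi_{\ell+1}$ are at least
$$
\tfrac\Lambda2\alpha_\ell-2\Lambda\mu\,\omega_\ell+\tfrac{\Lambda\mu}2\|q_\ell\|_1\ \ge\ 4w\big(\alpha_\ell+\|q_\ell\|_1\big).
$$
On the other hand, $\omega_{\ell+1}\le2w(\alpha_\ell+\omega_\ell+\|q_\ell\|_1)\le4w(\alpha_\ell+\|q_\ell\|_1)$. This proves the claim, and it shows that $\alpha_{\ell+1}\ge2(\alpha_\ell+\|q_\ell\|_1)$.

By (c), $k_\ell$ is at most the sum of $\|q_\ell\|_1$ over all sensors. Hence
$$
k_\ell\le C\,2^{-(L-\ell)}\sqrt{\mathcal L}.\tag{9}
$$

*Step 2: the zeros determine the next layer.* For $\mathbf X$ near $\mathbf X^*$, define an affine function $\hat h_j$ by $w+1$ linear conditions. We require that $\hat h_j\circ\mathbf X$ vanish at the pins of $j$, and that it have the same sum as $A_j^*$ over $\{x\in X:A_j^*(x)>0\}$. By (a) and (c), this system is nonsingular, so $\hat h_j$ depends smoothly on $\mathbf X$. Set
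$$
\mathcal T(\mathbf X)(Tx)_j=\mathbf 1[A_j^*(x)>0]\ \hat h_j(\mathbf X(x)).
$$
The map $\mathcal T$ is smooth and fixes $\mathbf X^*$. It is unchanged when $\mathbf X$ is composed with an affine map near the identity. Its derivative $G$ at $\mathbf X^*$ therefore annihilates all affine functions of $\mathbf X^*$.

The actual neuron $(\ell,j)$ satisfies the same system at $\mathbf X_{\ell-1}$, up to errors $O(k_\ell)$. So it equals $\hat h_j+O(k_\ell)$, and $\mathbf X_\ell=\mathcal T(\mathbf X_{\ell-1})+O(k_\ell)$. Consequently,
$$
U_\ell=GU_{\ell-1}+r_\ell,\qquad |r_\ell|\le C\big(k_\ell+\delta|U_{\ell-1}|\big).\tag{10}
$$
Inverting the readout shows that $U_L$ lies within $C\sqrt{\mathcal L}$ of an affine function of $\mathbf X^*$, and hence of $\ker G$.

*Step 3: errors do not accumulate.* We use an exponential dichotomy (Coppel, 1978). Choose $\gamma\in(1,2)$ different from the moduli of the eigenvalues of $G$. Split $G=G_<\oplus G_>$ into its spectral parts inside and outside the circle of radius $\gamma$. The series $\sum_k\gamma^{-k}\|G_<^k\|$ and $\sum_k\gamma^k\|G_>^{-k}\|$ converge, and
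$$
U_\ell^<=\sum_{k\le\ell}G_<^{\ell-k}r_k^<,\qquad U_\ell^>=G_>^{\ell-L}U_L^>-\sum_{k>\ell}G_>^{\ell-k}r_k^>.
$$
The kernel of $G$ belongs to the inner part, so $|U_L^>|\le C\sqrt{\mathcal L}$.

Put $\|U\|_\gamma=\max_\ell\gamma^{L-\ell}|U_\ell|$. Eqs. (9) and (10) give
$$
\|U\|_\gamma\le C\sqrt{\mathcal L}+C\delta\|U\|_\gamma,
$$
where $C$ is independent of $L$ and of the small number $\delta$. Taking $C\delta\le1/2$ yields $|U_\ell|\le C\sqrt{\mathcal L}$ for every $\ell$.

Step 2 gives the same bound for the deviations of the hidden parameters. It also holds for the readout, because $X$ affinely spans $\mathbb R^w$. This proves (8). ∎

## 6. Conclusions

We have shown that overparameterization by depth does not make the landscape of a feedforward network connected. In the worst case, spurious valleys disappear only when the width is within $O(\log N)$ of the number of samples, at every depth. Isolated minima first appear at $N=w+\Theta(\log w)$. With $O(w^2)$ samples and vector outputs, the barriers between global minima can stay bounded away from zero as the depth grows.

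These are worst-case statements, with input dimension equal to the width. They do not say that gradient descent finds these minima on typical data. We have not treated skip connections or smooth activations. We also leave open whether valleys without an isolated bottom occur at all depths when $w+2\le N\le w+\log_2w-1$.

## Appendix A. Proof of Lemma 5.1

**An invariant surface.** On $\mathbb R^m$, let $F=I-\frac2m\mathbf 1\mathbf 1^T$. This is an orthogonal involution with no zero entries. For generic $\nu$, any three of the vectors $e_j,Fe_j,\nu,F\nu$ are linearly independent. Fix such a $\nu$, put $\xi(z)=\langle\nu,z\rangle$, and fix a vector $u$ orthogonal to none of these vectors.

Consider the hyperplanes $\{z_j=0\}$ and $\{\xi=\pm1\}$, together with their images under $F$. Any two that are not parallel meet at a point lying on no third. Let $\Omega$ be an open ball about the origin that contains one such point for each pair. We will choose $\mu>0$ small, and then $\Lambda$ large.

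On $\Omega$, define $s$ and $Y$ by
$$
s(z)=2-\mu\|z\|_1+Y(Fz)/\Lambda,\qquad Y=\min\big(s/2,\ s-|\xi|\big).\tag{11}
$$
The contraction principle gives a unique bounded continuous solution. It is piecewise affine, because $(Y(z),Y(Fz))$ solves one of finitely many nonsingular linear systems. Both $s-2$ and the Lipschitz constant of $s$ are $O(\mu+1/\Lambda)$.

From (11), $Y\pm\xi$ has the sign of $s\pm2\xi$, and
$$
\sigma(Y+\xi)+\sigma(Y-\xi)=s,\qquad t:=\sigma(Y+\xi)-\sigma(Y-\xi)=\max\big(-s,\min(2\xi,s)\big).
$$
Put $V(z)=(z,-z,Y+\xi,Y-\xi)$ and $E=\sigma\circ V$.

For $x=(x^+,x^-,x^a,x^b)\in\mathbb R^m\times\mathbb R^m\times\mathbb R\times\mathbb R$, define
$$
A^*(x)=\big(z',\,-z',\,y'+\xi(z'),\,y'-\xi(z')\big),
$$
where
$$
z'=F(x^+-x^-),\qquad y'=\Lambda\Big(x^a+x^b+\mu\sum_j(x_j^++x_j^-)-2\Big).
$$
Then $A^*(E(z))=V(Fz)$, so $T(E(z))=E(Fz)$. Property (d) holds for large $\Lambda$.

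**Pins.** The affine functions on $\mathbb R^w$ pull back under $E$ to the span of the $w+1$ functions
$$
1,\qquad z_i,\qquad |z_i|,\qquad t,\qquad Y\circ F.\tag{12}
$$
For (a), we need these functions to have rank at least $w$ on the zero set $Z$ of each component of $V\circ F$.

First take $\Lambda=\infty$, so that $s=2-\mu\|z\|_1$. Put $Z_i=\{z_i=0\}$ and $\Sigma_\pm=\{2\xi=\pm s\}$. Then $Z$ is one of $FZ_j$ and $F\Sigma_\pm$. For small $\mu$, the pairwise crossings chosen above persist, remain transversal, and avoid all the other surfaces.

Consider a linear relation among the functions (12) on $Z$. If $Z=F\Sigma_\pm$, we omit $Y\circ F$ from the list. If $Z=FZ_j$, then $Y\circ F$ is the only function in (12) with a kink on $Z$ at the crossing with $F\Sigma_+$, so its coefficient vanishes.

In both cases, $Z$ is flat near its crossing with $\Sigma_+$, and $t$ is the only remaining function with a kink there. So the coefficient of $t$ vanishes. The crossings with the $Z_i$ remove the $|z_i|$ in the same way.

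What remains is an affine function vanishing on $Z$. For $Z=FZ_j$, such functions form a space of dimension one. For $Z=F\Sigma_\pm$, there is only the zero function, because $\mu>0$ bends $Z$ where it crosses $FZ_1$. The rank is therefore at least $w$ in both cases.

For each $Z$, choose $w$ points that witness this rank. The functions (12) converge uniformly as $\Lambda\to\infty$, and $s\pm2\xi$ is strictly monotone along $\nu$. For large finite $\Lambda$, the witnesses can thus be moved slightly onto the new zero sets without lowering the rank. This proves (a).

**Sensors.** Let $\mathcal P$ consist of the at most $w^2$ witnesses and their images under $F$. Each component of $V$ has the sign of a function that is strictly monotone along both $u$ and $Fu$.

At each witness $p$, take the two triples $(p,\ p\pm\eta u,\ p\pm2\eta u)$, together with their images under $F$. For small $\eta>0$, the map $E$ is affine on each of the corresponding segments, and no component of $V$ or $V\circ F$ vanishes on a segment except at its endpoint in $\mathcal P$.

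The images of these triples under $E$ are the sensors, and their union is $X$. Hence $|X|\le10w^2$. Property (b) follows from this choice of $\eta$ and from $s>0$. Property (c) follows from strict monotonicity. ∎
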